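# The Geometric Model Is the Best Case on Average for the Low Rank Approximations in LSQR for Severely Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma_k$ be the 2-norm error of the rank $k$ approximation that LSQR generates for a matrix with simple singular values $\sigma_j$. For model spectra, Jia bounded $\gamma_k/\sigma_{k+1}$ from above and gave sufficient conditions for near best approximations and for Ritz values in natural order. We prove converse results that hold however the singular values are spaced.

(i) Suppose that $\sigma_j=\rho^{-j+o(j)}$ with $\rho>1$, and that the Fourier coefficients of the right-hand side have moduli $\tau^{-j+o(j)}$ with $\tau\ge1$. Then the geometric mean of the ratios $\gamma_k/\sigma_{k+1}$ is asymptotically at least an explicit constant $\Gamma(\rho,\tau)>1$. Exactly geometric data attain it.

(ii) For an infinite dimensional problem under the usual Picard model, natural order at all large steps forces $\liminf\sigma_j^{1/j}\le1/\rho_{\rm ord}$. Near best approximation at all large steps forces $\liminf\sigma_j^{1/j}\le1/\rho_{\rm nb}$. Both thresholds are explicit, exceed one and are attained.

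Exponential decay cannot be dropped from (i). We construct problems with $\sigma_j=j^{-\alpha+o(1)}$ for which the geometric mean tends to one.

## 1. Introduction

We are concerned with the linear discrete ill-posed problem
$$\min_x\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad b=b_{true}+e,\tag{1.1}$$
in which $\|\cdot\|$ is the 2-norm and $e$ is Gaussian with covariance $\eta^2I$. Let $\sigma_1>\dots>\sigma_n>0$ be the singular values of $A$ and $u_j$ its left singular vectors. The customary model of the Picard condition is
$$|u_j^Tb_{true}|=\sigma_j^{1+\beta},\qquad\beta\ge0,\tag{1.2}$$
and the transition point $k_0$ is the last index with $\sigma_j^{1+\beta}>\eta$.

At step $k$, LSQR replaces $A$ by a rank $k$ matrix obtained from Lanczos bidiagonalization. Let $\gamma_k$ be its error, and let $\theta_1^{(k)}>\dots>\theta_k^{(k)}$ be its nonzero singular values, the Ritz values. Following Jia [6], we call the approximation *near best* if
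$$\gamma_k<\tfrac12(\sigma_k+\sigma_{k+1}),$$
and we say that the Ritz values are in *natural order* if $\sigma_{i+1}<\theta_i^{(k)}<\sigma_i$ for $i=1,\dots,k$.

Building on [5], Jia [6] derived the estimate $\gamma_k\le\sqrt{1+\eta_k^2}\,\sigma_{k+1}$. For the severely ill-posed model $\sigma_j=\zeta\rho^{-j}$ and $k\le k_0$, he estimates $\eta_k$ by $\rho^{-1-\beta}(1+O(\rho^{-2}))$. From this he obtains the sufficient conditions $\rho>2$ for near best approximations and $\rho\ge1+\sqrt2$ for natural order. These results were extended to multiple singular values in [7]. The lower bound that accompanies the estimate is $\gamma_k\ge\sigma_{k+1}$, and the negative conclusions of [6] for slow decay rest on the failure of sufficient conditions and on experiments.

Other work addresses neighboring questions. Gazzola et al. [3] bound products of the bidiagonal entries from above. Meyer, Musco and Musco [11] give upper bounds for single vector Krylov methods that take more than $k$ steps. Kuijlaars [10] determines the limiting distribution of Ritz values under a separation condition. The lower bounds of Scott [12] and of Bakshi and Narayanan [1] concern specially chosen starting vectors or matrices.

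To learn how far [6] can be improved, one needs lower bounds that hold for *every* problem with a given decay rate. We know of no earlier bound of this kind beyond $\gamma_k\ge\sigma_{k+1}$. An analysis of the geometric model alone does not provide one, because a clustered spectrum might do better. We therefore ask two questions:

1. How small can $\gamma_k/\sigma_{k+1}$ be on average, over all problems with given decay rates?
2. What is the slowest decay, regular or not, that allows natural order or near best approximations to persist?

We answer the first for exponential decay, and the second under (1.2). In each case the geometric model is extremal.

Section 2 collects the tools and computes the constant $\Gamma$ for the geometric model. Section 3 proves the lower bound for the mean error, and Section 4 determines the two thresholds. Section 5 shows that clustering can remove the mean loss altogether when the decay is slower. Section 6 concludes the paper.

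We work in exact arithmetic and write
$$\lambda_j=\sigma_j^2,\qquad t_j=-\log\sigma_j,\qquad c_j=|u_j^Tb|,\qquad z_j=\sigma_jc_j.$$
As in [6], the $\sigma_j$ are simple and all $c_j>0$. We also allow $n=\infty$, in which case we require $\sigma_j\to0$ and $\sum z_j^2<\infty$.

## 2. The LSQR algorithm and the geometric model

Lanczos bidiagonalization gives $AQ_k=P_{k+1}B_k$, where the orthonormal columns of $Q_k$ span the Krylov subspace $\mathcal K_k(A^TA,A^Tb)$. Thus
$$\gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|.$$
Call a vector $y$ *admissible at step $k$* if $\sum_jz_j\chi(\lambda_j)y_j=0$ for every polynomial $\chi$ of degree less than $k$. In the basis of right singular vectors,
$$\gamma_k^2=\max\Big\{\sum_j\lambda_jy_j^2:\ \|y\|=1,\ y\text{ admissible at step }k\Big\}.\tag{2.1}$$
Equivalently, $\gamma_k^2$ is the norm of the Jacobi matrix for the masses $z_j^2$ at the points $\lambda_j$, with its first $k$ rows and columns deleted.

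The squared Ritz values are the zeros of the $k$th orthogonal polynomial for these masses. A mass point lies strictly between any two zeros [13, §3.41]. Hence, for $k<n$, natural order is equivalent to $\theta_k^{(k)}>\sigma_{k+1}$.

For an index set $S$, let $\gamma_k(S)$ be the error for the subproblem that keeps only the pairs $(\sigma_j,c_j)$ with $j\in S$.

**Lemma 2.1.** *If $|S|>k$, then $\gamma_k(S)\le\gamma_k$.*

*Proof.* An admissible vector for the subproblem, padded with zeros, is admissible in (2.1). ∎

The next lemma is the tangent form of Kingman's convexity theorem [8].

**Lemma 2.2.** *Let $X\ne0$ be a finite nonnegative matrix. There are weights $\pi_{ij}\ge0$, summing to one and supported on the positive entries of $X$, such that*
$$\log\|Y\|\ge\log\|X\|+\sum\pi_{ij}\log(y_{ij}/x_{ij})$$
*for every nonnegative $Y$ of the same size that is positive wherever $X$ is.*

*Proof.* Take nonnegative unit vectors with $v^TXw=\|X\|$, and put $\pi_{ij}=v_ix_{ij}w_j/\|X\|$. Then $\|Y\|\ge v^TYw\ge\|X\|\sum\pi_{ij}y_{ij}/x_{ij}$. Now use the concavity of the logarithm. ∎

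For $\rho,\tau\ge1$, define the infinite matrix and the constant
$$G=\begin{pmatrix}\tau^{-1}&&\\1&\tau^{-1}&\\&1&\ddots\\&&\ddots\end{pmatrix}\operatorname{diag}(1,\rho^{-1},\rho^{-2},\dots),\qquad\Gamma(\rho,\tau)=\|G\|.\tag{2.2}$$
The function $\Gamma$ is nonincreasing in each argument and continuous for $\rho>1$. Also $\Gamma(1,\tau)=1+1/\tau$.

**Theorem 2.3.** *Let $\rho>1$ and $\tau\ge1$. Then*
$$1+\tau^{-2}<\Gamma(\rho,\tau)^2\le1+\frac{\tau^{-2}}{1-\rho^{-2}}.\tag{2.3}$$
*For the geometric model $\sigma_j=\rho^{1-j}$, $c_j=\tau^{1-j}$, $n=\infty$, the ratios $\gamma_k/\sigma_{k+1}$ increase strictly to $\Gamma(\rho,\tau)$.*

*Proof.* Put $q=\rho^{-2}$, $a=\tau^{-2}$ and $H=G^TG$. The operator $H$ is compact, and with $e_1$ the first coordinate vector,
$$H=\begin{pmatrix}1+a&\sqrt{aq}\,e_1^T\\\sqrt{aq}\,e_1&qH\end{pmatrix}.$$
The Schur complement at the eigenvalue $\Gamma^2$ gives
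$$\Gamma^2-1-a=aq\,e_1^T(\Gamma^2I-qH)^{-1}e_1.$$
The right-hand side is positive and at most $aq/(1-q)$, which proves (2.3).

The model has masses $(aq)^j$ at the points $q^j$, $j\ge0$. Its orthogonal polynomials are the little $q$-Jacobi polynomials with second parameter one. By [9, §14.12], its Jacobi matrix has diagonal entries $A_k+C_k$ and off-diagonal entries $\sqrt{A_kC_{k+1}}$, $k\ge0$, where $C_0=0$ and
$$A_k=\frac{q^k(1-aq^{k+1})^2}{(1-aq^{2k+1})(1-aq^{2k+2})},\qquad C_k=\frac{aq^k(1-q^k)^2}{(1-aq^{2k})(1-aq^{2k+1})}.$$
After deletion of $k$ rows and columns, the entries are $q^k(1+o(1))$ times those of $H$, uniformly. Since $\lambda_{k+1}=q^k$, the ratios tend to $\Gamma$.

For monotonicity, let $S=\{2,3,\dots\}$, so that $\gamma_k(S)=\gamma_k/\rho$. Let $y$ be a maximizer for $\gamma_k(S)$ with $k\ge1$. It has at least two nonzero entries. Put $y_j'=y_j/(\lambda_1-\lambda_j)$ for $j\ge2$, and choose $y_1'$ so that $z^Ty'=0$. Then $y'$ is admissible at step $k+1$.

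The multiplier $(\lambda_1-\lambda_j)^{-2}$ increases strictly with $\lambda_j$, so it raises the Rayleigh quotient strictly. Adding the entry $y_1'$ cannot lower the quotient. Hence $\gamma_{k+1}>\gamma_k/\rho$. ∎

## 3. A lower bound for the rank $k$ approximation $P_{k+1}B_kQ_k^T$

With $\gamma_0=\sigma_1$, define the mean loss of accuracy over $K$ steps by
$$\mu_K=\Big(\prod_{k=0}^{K-1}\frac{\gamma_k}{\sigma_{k+1}}\Big)^{1/K}.$$
In the next theorem the problem may vary with $K$, as it does when the mesh is refined or the noise is reduced. Nothing is assumed about the indices beyond $K$.

**Theorem 3.1.** *Fix $\kappa>0$, $0<p\le1$ and $\tau\ge1$. Consider a sequence of problems with $n\ge K\to\infty$ such that*
$$\max_{j\le K}|t_j-\kappa j^p|=o(K^p),\qquad\frac{\max_{j\le K}c_j}{\min_{j\le K}c_j}\le\tau^Ke^{o(K)}.\tag{3.1}$$
*If $p=1$, put $\rho=e^\kappa$. If $p<1$, put $\rho=1$ and assume in addition that*
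$$\min_{j<K}(1-\sigma_{j+1}/\sigma_j)\ge e^{-o(K^p)}.\tag{3.2}$$
*Then*
$$\liminf_{K\to\infty}\mu_K\ge\Gamma(\rho,\tau).$$
*For $p=1$, the geometric model attains equality.*

*Proof.* The last assertion follows from Theorem 2.3. For the lower bound, we choose a subproblem in which the products of the bidiagonal entries can be estimated, and then average Lemma 2.2 over the steps.

Pass to a subsequence on which $\mu_K$ tends to its lower limit. Since $\Gamma\le2$, we may assume that $\log\mu_K\le1$. Fix $0<\varepsilon<1/4$ and an integer $\ell\ge1$.

*Step 1: a level that is passed with little delay.* Put $d=\lceil3K^{1-p}/(\kappa p\varepsilon)\rceil$. We claim that, for large $K$, some integer $N\in[(1-2\varepsilon)K,(1-\varepsilon)K]$ satisfies
$$\gamma_{N+d}^2\le\lambda_N/2.\tag{3.3}$$
Suppose not. Every factor in $\mu_K$ is at least one, so summing over these $N$ and telescoping gives
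$$K\log\mu_K\ge\sum_N(t_{N+d+1}-t_N-1)\ge(d+1)(\kappa p\varepsilon-o(1))K^p-K>K.$$
This is a contradiction.

*Step 2: the subproblem.* Put $D=d+\ell=O(K^{1-p})$ and $\nu=N+D$. Let
$$\omega=\log K+\max_{j\le K}|t_j-\kappa j^p|,\qquad g=\lceil3\omega K^{1-p}/(\kappa p)\rceil=o(K).$$
Whenever $j+g\le K$, we have $t_{j+g}-t_j\ge\omega$, and so $\lambda_{j+g}\le\lambda_j/K^2$. Define
$$S'=\begin{cases}\{N+g,N+2g,\dots,N+Dg\},&p=1,\\\{N+g+1,\dots,N+g+D\},&p<1.\end{cases}$$
In both cases the elements of $S'$ are $N+o(K)$, and hence at most $K$. Uniformly for distinct $i,j\in S'$,
$$\lambda_j\le\lambda_N/K^2,\qquad t_j=t_N+o(K^p),\qquad|\lambda_i-\lambda_j|\ge\lambda_Ne^{-o(K^p)}.\tag{3.4}$$
The last inequality uses (3.2) only when $p<1$.

Take $S=\{1,\dots,N\}\cup S'$ and write its Jacobi matrix as $R^TR$. Here $R$ is upper bidiagonal, with positive diagonal $r_1,\dots,r_\nu$ and positive superdiagonal $s_2,\dots,s_\nu$. Column $j$ contains $s_j$ and $r_j$.

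The last $\nu-k$ columns of $R$ have norm $\gamma_k(S)\le\gamma_k$. In particular, all entries are at most $\sigma_1$. By (3.3), those in the last $\ell$ columns are at most $\sigma_N$.

*Step 3: the products of the entries.* Put
$$T=\sum_{j=1}^\nu t_j=\sum_{j=1}^Nt_j+Dt_N+o(K).$$
Since $\det R=\prod_{j\in S}\sigma_j$, (3.4) gives
$$\sum_{j=1}^\nu\log r_j=-T+o(K).\tag{3.5}$$

For the $s_j$ we use the dual weights familiar from de Boor and Golub [2]. Set
$$y_j=\Big(z_j\prod_{i\in S,\,i\ne j}(\lambda_j-\lambda_i)\Big)^{-1},\qquad j\in S.$$
The sum $\sum_{j\in S}z_j\lambda_j^hy_j$ is a divided difference. It vanishes for $0\le h<\nu-1$ and equals one for $h=\nu-1$. Thus $y/\|y\|$ is the last Lanczos vector of the subproblem, and the Lanczos recurrence gives
$$\prod_{j=1}^{\nu-1}r_js_{j+1}=\frac1{\|y\|\,\|z_S\|}.\tag{3.6}$$

The Rayleigh quotient of $y$ is $\gamma_{\nu-1}(S)^2\le\lambda_N/2$. Hence the indices $j\le N$ carry at most half of $\|y\|^2$, however tightly their singular values cluster. It follows that $\|y\|^2\le2D\max_{j\in S'}y_j^2$. For $j\in S'$, (3.4) yields
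$$\begin{aligned}-\log|y_j|&\ge\log c_j-t_N-2\sum_{i\le N}t_i-2(D-1)t_N-o(K)\\&=\log c_j-2T+t_N-o(K).\end{aligned}$$
We also have $\|z_S\|\le\sqrt K\,\sigma_1\max_{j\le K}c_j$ and $r_\nu\ge\sigma_{\min}(R)=e^{-t_N-o(K)}$. Inserting these bounds, (3.1) and (3.5) into (3.6), we obtain
$$\sum_{j=2}^\nu\log s_j\ge-T-K\log\tau-o(K).\tag{3.7}$$

*Step 4: averaging.* Let $G_\ell$ be the leading $(\ell+1)\times\ell$ block of $G$. For $1\le k\le\nu-\ell$, the block of $R$ in rows $k,\dots,k+\ell$ and columns $k+1,\dots,k+\ell$ has the same pattern. By Lemma 2.2,
$$\log\gamma_k\ge\log\|G_\ell\|+\sum_{i=1}^\ell\Big(\pi_i\log(\rho^{i-1}r_{k+i})+\pi_i'\log(\tau\rho^{i-1}s_{k+i})\Big),\tag{3.8}$$
with nonnegative weights that sum to one and do not depend on $k$.

We sum over $k$. For fixed $i$, the sums omit at most $i$ initial terms of (3.5) or (3.7), each at most $\log\sigma_1=o(K)$. They also omit $\ell-i$ final terms, each at most $-t_N$. Moreover, $(\nu-\ell)\log\rho=t_N+o(K)$ both for $p=1$ and for $p<1$. Therefore
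$$\sum_k\log(\rho^{i-1}r_{k+i})\ge-T+(\ell-1)t_N-o(K),$$
$$\sum_k\log(\tau\rho^{i-1}s_{k+i})\ge-T+(\ell-1)t_N-2\varepsilon K\log\tau-o(K).$$
Over the same range, $\sum_k\log\sigma_{k+1}=-T+(\ell-1)t_N+o(K)$. Subtracting this from the sum of (3.8) gives
$$\liminf\log\mu_K\ge(1-2\varepsilon)\log\|G_\ell\|-2\varepsilon\log\tau.$$
Let $\varepsilon\to0$ and then $\ell\to\infty$. ∎

**Corollary 3.2.** *Fix a strictly decreasing sequence with $\sigma_j^{1/j}\to1/\rho<1$. For each $\eta$, let (1.1) satisfy (1.2) and have $\sigma_1,\dots,\sigma_{k_0}$ as its leading singular values. Then, for every $\varepsilon>0$,*
$$\Pr\big(\mu_{k_0}\ge\Gamma(\rho,\rho^{1+\beta})-\varepsilon\big)\to1\qquad\text{as }\eta\to0.$$

*Proof.* Put $K=k_0$, so that $\eta=\rho^{-(1+\beta)K+o(K)}$. The bound on the Gaussian density and Chebyshev's inequality show that, with probability at least $1-2/K$,
$$\eta/K^2\le c_j\le\sigma_1^{1+\beta}+\eta K\qquad\text{for all }j\le K.$$
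On this event (3.1) holds uniformly, with $p=1$ and $\tau=\rho^{1+\beta}$. ∎

**Remark 3.1.** By (2.3), $\Gamma(\rho,\rho^{1+\beta})=\sqrt{1+\eta_*^2}$ with $\eta_*=\rho^{-1-\beta}(1+O(\rho^{-2}))$. So the leading term of Jia's estimate of $\eta_k$ cannot be lowered uniformly in $k$ for any spectrum with this decay rate.

**Remark 3.2.** For $p=1$ no gap condition is needed. The theorem applies, for example, to the inverse diffusion problem on a rectangle. Its singular values are $\exp(-\kappa_1i^2-\kappa_2j^2)$, $i,j\ge1$, and they are simple when $\kappa_1/\kappa_2$ is irrational. Counting lattice points gives $\log\rho=4\sqrt{\kappa_1\kappa_2}/\pi$.

**Remark 3.3.** Some averaging is necessary. In the geometric model, multiplying $c_1,\dots,c_k$ by $K$ preserves (3.1), yet it makes $\gamma_k/\sigma_{k+1}\to1$ for this fixed $k$.

**Remark 3.4.** For $p<1$ and $c_j=\sigma_j^{1+\beta}$ we may take $\tau=1$. Under (3.2), the mean loss is then asymptotically at least $2$. We prove sharpness only for $p=1$.

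## 4. The decay needed for natural order and near best approximations

We begin with an exact criterion. For $k<n$, let $L_1,\dots,L_k$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_k$. For $\lambda_{k+1}<x\le\lambda_k$, define
$$M_k(x)_{ij}=\frac{z_j}{z_i}\sqrt{\frac{\lambda_i-x}{x-\lambda_j}}\;|L_i(\lambda_j)|,\qquad i\le k<j.\tag{4.1}$$
This is a diagonal scaling of the matrix $\Delta_k^T$ of [5].

**Lemma 4.1.** *The numbers $\gamma_k^2-x$ and $\|M_k(x)\|-1$ have the same sign. For $k\ge2$, the Ritz values at step $k-1$ are in natural order if and only if $\gamma_k<\sigma_k$.*

*Proof.* A vector $y$ is admissible exactly when $z_iy_i=-\sum_{j>k}z_jL_i(\lambda_j)y_j$ for all $i\le k$. For $j>k$, the sign of $L_i(\lambda_j)$ depends only on $i$. With $w_j=\sqrt{x-\lambda_j}\,y_j$ for $j>k$, we therefore have
$$\sum_j(\lambda_j-x)y_j^2=\|M_k(x)w\|^2-\|w\|^2.$$
This proves the first assertion.

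The last row of $M_k(\lambda_k)$ vanishes. Its other entries are
$$M_k(\lambda_k)_{ij}=\frac{z_j}{z_i}\sqrt{\frac{\lambda_k-\lambda_j}{\lambda_i-\lambda_k}}\prod_{l<k,\,l\ne i}\frac{\lambda_l-\lambda_j}{|\lambda_l-\lambda_i|}.\tag{4.2}$$
Natural order at step $k-1$ means that $\sum_j(\lambda_j-\lambda_k)z_j^2\chi(\lambda_j)^2>0$ for all nonzero $\chi$ of degree less than $k-1$. Interpolate $\chi$ at $\lambda_1,\dots,\lambda_{k-1}$, and put $v_i=\pm z_i\sqrt{\lambda_i-\lambda_k}\,\chi(\lambda_i)$ for $i\le k$, with suitable signs. By (4.2), the sum equals $\|v\|^2-\|M_k(\lambda_k)^Tv\|^2$. So natural order is equivalent to $\|M_k(\lambda_k)\|<1$. ∎

The second assertion is a form of the interlacing properties of tridiagonal matrices; compare Hill and Parlett [4]. It lets us treat both properties as inequalities $\gamma_k^2<x_k$, where
$$\text{(I)}\quad x_k=\lambda_k,\qquad\qquad\text{(II)}\quad x_k=\tfrac14(\sigma_k+\sigma_{k+1})^2.$$

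Introduce the gaps $\delta_l=t_{l+1}-t_l$ and the positive convex function $\phi(t)=-\log(1-e^{-2t})$. Put
$$\phi_{ij}=\phi(t_j-t_i)\quad(i<j),\qquad V_j=\sum_{l<j}\phi_{lj}-\log z_j.$$
Fix offsets $g,h\ge1$, with $g\ge2$ in case (I), and let $i=k+1-g$ and $j=k+h$. For $l<l'$ we have $\log(\lambda_l-\lambda_{l'})=-2t_l-\phi_{ll'}$. Hence (4.1) becomes
$$\log M_k(x_k)_{ij}=V_i-V_j+F_k,\tag{4.3}$$
where
$$F_k=\phi_{ij}+\sum_{i<l\le k}\big(\phi_{il}-2(t_l-t_i)\big)+\sum_{k<l<j}\phi_{lj}+\frac12\log\frac{\lambda_i-x_k}{x_k-\lambda_j}.\tag{4.4}$$
The differences $V_i-V_j$ telescope when summed over $k$. The term $F_k$ is a fixed function of $\delta_i,\dots,\delta_{j-1}$. Let $f_{gh}(\delta)$ be its value when all these gaps equal $\delta$. The next lemma says that, on average, $F_k$ lies above its tangent plane.

**Lemma 4.2.** *Let $n=\infty$, $1<\rho\le8/5$, $\delta=\log\rho$ and $g,h\le\ell\le k_1$. In both cases $f_{gh}'(\delta)\le0$, and for $K>k_1$,*
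$$\sum_{k=k_1}^KF_k\ge Kf_{gh}(\delta)+f_{gh}'(\delta)(t_K-K\delta)-O(1+W_K).$$
*Here $W_K=\sum_{|l-K|\le\ell}(\delta_l+\phi(\delta_l))$, and the implied constant does not depend on $K$.*

*Proof.* For a smooth function $f$ of the gaps, let $\mathcal Rf$ be $f$ minus its tangent plane at the base point where all gaps equal $\delta$. The operator $\mathcal R$ is linear and is nonnegative on convex functions. If $f\ge\tilde f$ with equality at the base point, then $\mathcal Rf\ge\mathcal R\tilde f$. With $u=e^{-\delta_k}$, this gives two rules.

- (a) If $f$ is a convex function of $u\in(0,1)$ with nonnegative derivative at $1/\rho$, then $\mathcal Rf\ge0$. Indeed, its tangent line in $u$ is convex in $\delta_k$.
- (b) If $\Phi$ is convex, then $\mathcal R\Phi(f_1,f_2)\ge\Phi_1\mathcal Rf_1+\Phi_2\mathcal Rf_2$, where $\Phi_1,\Phi_2$ are its partial derivatives at the base point.

Put $E_l=\mathcal R\phi(\delta_l)$, so that $0\le E_l=O(1+\delta_l+\phi(\delta_l))$. Say that $f$ *has weight $w$* if
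$$\mathcal Rf\ge\sum_{|r|<\ell}w_rE_{k+r}$$
for constants $w_r$, independent of $k$, with $\sum w_r\ge w$. Weights add. Convex functions have weight $0$, and $\phi_{l,l+1}$ has weight $1$.

It suffices to show that $F_k$ has weight $0$. In that case the remainders $\mathcal RF_k$ sum to at least $-O(1+W_K)$, and the tangent planes sum to the stated main terms up to $O(1+W_K)$. Also, taking all gaps equal to $\delta'$ gives
$$f_{gh}(\delta')\ge f_{gh}(\delta)+f_{gh}'(\delta)(\delta'-\delta).$$
Since $f_{gh}(\delta')=-(g-1)^2\delta'+O(1)$ as $\delta'\to\infty$, this forces $f_{gh}'(\delta)\le0$.

*Case (I).* The last term of (4.4) is $t_k-t_i-\frac12\phi_{ik}+\frac12\phi_{kj}$. The first sum in (4.4) contains $\phi_{ik}$, so $F_k$ is convex.

*Case (II).* We need two auxiliary weights.

First, $-\phi_{il}$ has weight $-1$. With $d=l-i$, convexity gives $\phi_{il}\le d^{-1}\sum_{r=i}^{l-1}\phi(d\delta_r)$, with equality at the base point. Moreover $\mathcal R\phi(d\delta_r)\le E_r$, because $\phi(t)-\phi(dt)=\log\sum_{s=0}^{d-1}e^{-2st}$ is convex.

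Second, $-\log(1+u)$ has weight $-(\rho-1)/2$. This follows from (a), because
$$\tfrac{\rho-1}2\phi(\delta_k)-\log(1+u)=-\tfrac{\rho-1}2\log(1-u)-\tfrac{\rho+1}2\log(1+u)$$
is convex in $u$ with derivative zero at $1/\rho$.

The last term of (4.4) equals $t_k-t_i+X+Y$, where
$$X=\tfrac12\log(1-x_k/\lambda_i),\qquad Y=-\tfrac12\log\big((x_k-\lambda_j)/\lambda_k\big).$$

If $g=1$, then up to a constant
$$X+\tfrac35\phi(\delta_k)=-\tfrac1{10}\log(1-u)-\tfrac35\log(1+u)+\tfrac12\log(3+u).$$
This is convex in $u$, and its derivative at $5/8\le1/\rho$ is $\frac4{15}-\frac{24}{65}+\frac4{29}>0$. By (a), $X$ has weight $-3/5$.

If $g\ge2$, we use the identity
$$1-\frac{x_k}{\lambda_i}=\frac{(1+3u)e^{-\phi_{ik}}+(3+u)e^{-\phi_{i,k+1}}}{4(1+u)}.$$
The logarithm of each term in the numerator has weight $-1$, since $\log(1+3u)$ and $\log(3+u)$ are convex in $\delta_k$. Apply (b) to $\Phi=\log(e^{f_1}+e^{f_2})$, whose partial derivatives are positive and sum to one. We find that $X$ has weight $-(\rho+1)/4\ge-1$.

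If $h=1$, then $Y=-\frac12\log(1-u)-\frac12\log(1+3u)+\log2$. This is convex in $u$ and increasing for $u\ge1/3$. So $Y$ has weight $0$.

If $h\ge2$, apply (b) to the convex function $\Phi=-\frac12\log(e^{f_1}-e^{f_2})$, with $f_1=2\log(1+u)-\log4$ and the affine function $f_2=-2(t_j-t_k)$. Put $\xi=(1+1/\rho)^2/4$ and $v=\rho(\rho+1)$. Then $Y$ has weight
$$-\frac{\rho-1}2\,\frac{\xi}{\xi-\rho^{-2h}}\ \ge\ -\frac{\rho-1}2\,\frac{\xi}{\xi-\rho^{-4}}\ =\ -\frac12\cdot\frac v{\rho+2}\cdot\frac v{v+2}\ \ge\ -\frac25.$$
For the last inequality, both fractions increase with $\rho$, and the expression equals $-0.390\ldots$ at $\rho=8/5$.

Finally, (4.4) contains a term of weight $1$ in every case: $\phi_{ij}$ if $g=h=1$, $\phi_{i,i+1}$ if $g\ge2$, and $\phi_{j-1,j}$ if $h\ge2$. All remaining terms are convex. The total weight is therefore at least

- $1-\frac35-\frac25$ if $g=1$;
- $1-1$ if $g\ge2$ and $h=1$;
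- $2-1-\frac25$ if $g,h\ge2$.

Each of these is nonnegative. ∎

For $\beta\ge0$, define $\rho_{\rm ord}$ and $\rho_{\rm nb}$ as the roots of
$$\Gamma(\rho,\rho^{1+\beta})=\rho\qquad\text{and}\qquad\Gamma(\rho,\rho^{1+\beta})=\frac{1+\rho}2,\tag{4.5}$$
respectively. The left-hand side is continuous and nonincreasing. By (2.3), it exceeds $\rho$ when $\rho$ is close to $1$, and it is at most $8/\sqrt{39}<1.3$ at $\rho=8/5$. So the roots exist, are unique, and satisfy $1<\rho_{\rm ord}<\rho_{\rm nb}<8/5$.

**Theorem 4.3.** *Let $n=\infty$ and $\beta\ge0$, and suppose that $c_j\ge\sigma_j^{1+\beta}$ for infinitely many $j$.*

1. *If the Ritz values are in natural order at all sufficiently large steps, then $\liminf\sigma_j^{1/j}\le1/\rho_{\rm ord}$.*
2. *If the approximations are near best at all sufficiently large steps, then $\liminf\sigma_j^{1/j}\le1/\rho_{\rm nb}$.*

*Both constants are optimal. The problem $\sigma_j=\rho^{1-j}$, $c_j=\sigma_j^{1+\beta}$ has natural order at every step when $\rho=\rho_{\rm ord}$, and near best approximations at every step when $\rho=\rho_{\rm nb}$.*

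*Proof.* Optimality follows from Lemma 4.1 and the inequality $\gamma_k<\Gamma\sigma_{k+1}$ of Theorem 2.3.

Let $\rho_*$ be $\rho_{\rm ord}$ in case (I) and $\rho_{\rm nb}$ in case (II). Assume only that $\gamma_k^2\le x_k$ for all $k\ge k_1$, and suppose that the conclusion is false. Then there is $\rho\in(1,\rho_*)$ such that $t_j\le j\delta$ for all large $j$, where $\delta=\log\rho$. Put $\tau=\rho^{1+\beta}$.

*Step 1: a comparison matrix.* Define
$$M^*_{gh}=e^{f_{gh}(\delta)}(\rho\tau)^{-(g+h-1)}.$$
In the geometric model with parameters $\rho,\tau$, the sum $\sum_{l<j}\phi_{lj}$ increases with $j$. By (4.3), the entries of its matrices $M_k(x_k)$ are at most the corresponding entries of $M^*$.

Since $\rho<\rho_*$, Theorem 2.3 and Lemma 4.1 show that one of these matrices has norm greater than one. Hence some finite section $M_\ell^*$, with $g,h\le\ell$, satisfies $\|M_\ell^*\|>1$. Fix this $\ell$, and increase $k_1$ so that $k_1>\ell$.

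*Step 2: the boundary terms.* We return to the given problem. In both cases $\gamma_k\le\sigma_k$ for $k\ge k_1$, so the entries of $M_k(\lambda_k)$ are at most one.

Let $J\to\infty$ through indices with $c_J\ge\sigma_J^{1+\beta}$. Let $N$ be the largest integer with $\lambda_N\ge2N\lambda_J$. Then $N<J$, $N\to\infty$ and $\lambda_J>\lambda_{N+1}/(2N+2)$. Hence
$$-\log z_J\le(2+\beta)t_J\le N\log(\rho\tau)+o(N).$$
For $k_1\le k<N$, formula (4.2) gives
$$1\ge M_{k+1}(\lambda_{k+1})_{kJ}=z_Je^{V_k}\sqrt{\frac{\lambda_{k+1}-\lambda_J}{\lambda_k-\lambda_{k+1}}}\prod_{l<k}\Big(1-\frac{\lambda_J}{\lambda_l}\Big)\ge\frac{z_Je^{V_k-\delta_k}}{2\sqrt2}.$$
Thus, uniformly for these $k$,
$$V_k\le N\log(\rho\tau)+\delta_k+o(N).\tag{4.6}$$

Next, apply (4.3) to the entry $(k-1,k+1)$ of $M_k(\lambda_k)$. This gives
$$\tfrac12\phi(\delta_k)\le V_{k+1}-V_{k-1}+\delta_{k-1}.$$
Summing, and using (4.6) and $t_N=O(N)$, we find $\sum_{l\le N-2}(\delta_l+\phi(\delta_l))=O(N)$. So some integer $K\in[N-2\sqrt N,N-\sqrt N]$ has $W_K=O(\sqrt N)$.

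*Step 3: averaging.* Sum (4.3) over $k_1\le k\le K$. The differences of the $V_l$ telescope to
$$O(1)-\sum_{l=K+2-g}^{K+h}V_l\ \ge\ -(g+h-1)K\log(\rho\tau)-o(K),$$
by (4.6) and the choice of $K$. In Lemma 4.2, the product $f_{gh}'(\delta)(t_K-K\delta)$ is nonnegative. Therefore
$$\frac1K\sum_{k=k_1}^K\log M_k(x_k)_{k+1-g,\,k+h}\ge\log M^*_{gh}-o(1)$$
for every entry of $M_\ell^*$. Lemma 2.2 with $X=M_\ell^*$ now gives
$$0\ge\frac1K\sum_{k=k_1}^K\log\|M_k(x_k)\|\ge\log\|M_\ell^*\|-o(1).$$
This contradicts $\|M_\ell^*\|>1$. ∎

**Remark 4.1.** Rounded values of the roots of (4.5), obtained from leading blocks of $G^TG$, are listed below. They are not used in the proofs.

| Property | Sufficient condition in [6] | $\beta=0$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| Natural order, $\rho_{\rm ord}$ | $\rho\ge1+\sqrt2$ | 1.36 | 1.29 | 1.24 |
| Near best, $\rho_{\rm nb}$ | $\rho>2$ | 1.54 | 1.40 | 1.32 |

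Natural order is the less demanding property, although the sufficient conditions suggest the opposite.

**Remark 4.2.** Suppose that $c_j=\sigma_j^{1+\beta}$ and $\sigma_j^{1/j}\to1$. This includes $\sigma_j=j^{-\alpha+o(1)}$ for every $\alpha>1/2$. Then both properties fail at infinitely many steps, whatever the spacing.

**Remark 4.3.** The proof gives the strict inequality $\gamma_k^2>x_k$ at infinitely many steps whenever the decay is slower than the threshold. Each such inequality is witnessed by a finite section of $M_k(x_k)$. It therefore persists for a finite matrix with noisy data, provided that enough leading singular values and coefficients are close enough to those of the given problem. For a sufficiently fine convergent discretization and sufficiently small noise, the failure occurs before $k_0$.

## 5. Slower decay and the effect of clustering

Since $\Gamma(\rho,\rho^{1+\beta})$ grows as $\rho$ decreases, one might expect a lower bound without any gap condition for slower decay as well. The following example shows that there is none.

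**Theorem 5.1.** *Let $w(j)=\alpha\log j$ with $\alpha>1/2$, or $w(j)=\kappa j^p$ with $\kappa>0$ and $0<p<1$. There is a strictly decreasing sequence $\sigma_j$ with $t_j/w(j)\to1$ that has the following property. Whenever $\sum z_j^2<\infty$ and $c_j\ge e^{-Cj}$ for some $C$ and all $j$,*
$$\log\mu_K=O\big(w(K)\log^8K/K\big).$$
*In particular, $\mu_K\to1$.*

*Proof.* Put $a_r=e^{\sqrt r}$ and $N_r=\max\{j:w(j)\le a_r\}$ for $r\ge r_0$. Choose $r_0$ so large that $N_{r+1}>N_r\ge2$ and $a_{r+1}\ge a_r+1$, and set $N_{r_0-1}=0$. Define the $r$th cluster by
$$\lambda_j=\Lambda_r\Big(1+\varepsilon_r\frac{N_r-j}{N_r}\Big)\quad(N_{r-1}<j\le N_r),\qquad\Lambda_r=e^{-2a_r},\quad\varepsilon_r=\exp(-N_r^{2r}).$$
Since $a_{r+1}/a_r\to1$, we have $t_j/w(j)\to1$.

Fix a large $r$, and write $N=N_r$, $E=N^{2r+2}$ and $d=d_r=\lceil\log^2E\rceil$. Then $a_{r+1}=O(N)$, $a_{r+d}\ge E$, and $\varepsilon_{r+h}\le e^{-E}$ for $h\ge1$. With $L_i$ the Lagrange polynomials for $\lambda_1,\dots,\lambda_N$, put
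$$\chi_i(\lambda)=L_i(\lambda)\prod_{h=1}^d\frac{\lambda-\Lambda_{r+h}}{\lambda_i-\Lambda_{r+h}},\qquad i\le N.$$

Let $j>N$. Each factor of $L_i(\lambda_j)$ has modulus at most $2N/\varepsilon_r$, so $|L_i(\lambda_j)|\le e^{o(E)}$. Each factor of the displayed product has modulus at most one. If $j$ lies in cluster $r+h$ with $h\le d$, then factor $h$ has modulus at most $\varepsilon_{r+h}$. If $j$ lies in a later cluster, then factor $d$ has modulus at most $2\Lambda_{r+d}/\Lambda_r\le e^{-E}$. In all cases $|\chi_i(\lambda_j)|\le e^{-E+o(E)}$.

Let $y$ be a unit vector that is admissible at step $N+d$. For $i\le N$,
$$z_i|y_i|=\Big|\sum_{j>N}z_j\chi_i(\lambda_j)y_j\Big|\le\|z\|e^{-E+o(E)}.$$
Both $z_i$ and $\Lambda_{r+1}$ are at least $e^{-O(N)}$. Hence (2.1) gives
$$\gamma_{N+d}^2\le\lambda_{N+1}+e^{-2E+o(E)}\le\Lambda_{r+1}(1+2e^{-E}).$$

Thus $\log(\gamma_k/\sigma_{k+1})\le e^{-E}$ for $N+d\le k<N_{r+1}$. Since $N_{r+1}=e^{O(N)}$, the sum of these terms over all $r$ is finite.

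At most $d_r$ other steps lie in $[N_r,N_{r+1})$, and each contributes at most $\log(\sigma_1/\sigma_{k+1})\le a_{r+1}$. If $N_r\le K$, then
$$r=O(\log^2K),\qquad d_r=O(\log^6K),\qquad a_{r+1}=O(w(K)).$$
Summing over $r$ gives $K\log\mu_K=O(w(K)\log^8K)$. ∎

**Remark 5.1.** The assumptions on $c_j$ hold for the model (1.2), and they hold almost surely when Gaussian white noise is added. So condition (3.2) cannot be omitted from Theorem 3.1 when $p<1$. The example uses extremely tight clusters. Theorem 3.1 shows that, under exponential decay, no clustering can bring the mean loss below that of the geometric model.

## 6. Conclusions

Among problems with given exponential decay rates for the singular values and the Fourier coefficients, the geometric model has the smallest asymptotic mean loss of accuracy, namely $\Gamma(\rho,\tau)$. Under the Picard model, it also attains the slowest decay at which natural order or near best approximations can persist. For noise-free data, the constants $1+\sqrt2$ and $2$ of [6] can therefore be lowered to $\rho_{\rm ord}$ and $\rho_{\rm nb}$, and no spacing of the singular values allows a further reduction. For algebraic and stretched exponential decay, clustering can remove the mean loss, although both properties still fail infinitely often.

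These results concern the low rank approximations and the Ritz values. They do not bound the error of the regularized solution, for which the two properties serve in [6] only as sufficient conditions.
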